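\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\TR}{{\sf TR$q$DA}}
\newcommand{\kup}{\kappa_{\rm up}}
\newcommand{\klow}{\kappa_{\rm low}}

\title{Existence and Optimal Evaluation Complexity of Strong High-Order
Approximate Minimizers when Lipschitz Constants Grow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact trust-region algorithm of Cartis, Gould and Toint finds a strong
$\epsilon$-approximate minimizer of order $q$ in $\calO(\epsilon^{-(q+1)})$
evaluations if the objective is bounded below and its derivatives are globally
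Lipschitz. We determine, for $q\ge3$, how far the latter assumption can be
relaxed. It cannot be dropped: a nonnegative polynomial in two variables may
have no such minimizer. If the Lipschitz constants are at most $L(r)$ within
distance $r$ of the starting point, existence for all $\epsilon$ is guaranteed
in two or more variables if and only if $\int_0^\infty L(r)^{1-q}dr=\infty$.
For every such $L$, the algorithm, with radii at most one, has the best
dimension-free complexity of all randomized methods using exact derivatives,
up to a constant factor in $\epsilon$. For $L(r)=(1+r)^\alpha$ this complexity
is $\Theta\big(\epsilon^{-(q+1+\alpha)/(1-(q-1)\alpha)}\big)$ if
$0\le\alpha<1/(q-1)$. It is $\exp(\Theta(\epsilon^{-q}))$ if $\alpha=1/(q-1)$,
already in four variables.
\end{abstract}

\section{High-Order Minimization Without Global Lipschitz Constants}

Complexity bounds for nonconvex optimization usually require the objective to
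be bounded below and its derivatives to be Lipschitz continuous on the whole
space. The second requirement fails for very ordinary functions, polynomials
of high degree among them. It is harmless if the iterates stay in a bounded
set, but they need not do so when the infimum is not attained. For optimality
of orders one and two, only the cost of the search is then at stake, because
every smooth function that is bounded below has approximate minimizers of
these orders \cite{Ekel74,Omor67}. That cost has been studied for first-order
points under several relaxed smoothness conditions (see \cite{ZhanEtAl20}
and, for trust-region methods, \cite{DiouEtAl26}).

Strong approximate minimizers of arbitrary order $q$ were introduced in
\cite{CGT20a}. Cartis, Gould and Toint \cite{CGT20} proved that their \TR\
algorithm computes one in $\calO(\epsilon^{-(q+1)})$ evaluations, even when
these are inexact. This analysis has since been extended to intrinsic noise
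\cite{BGMT21} and refined asymptotically for a fixed objective \cite{GST24},
and examples of slow convergence are known for particular high-order
algorithms \cite{CGT20a,CGT22}. These results use a Lipschitz constant that is
the same at all iterates. We are not aware of an earlier study of what happens
for $q\ge3$ without one.

We show that \emph{the points being sought may then fail to exist}. We find
the exact growth of the Lipschitz constants at which this occurs. Below that
threshold we prove a lower bound on the number of evaluations, valid for all
algorithms in high dimension, and show that \TR\ matches it up to a constant
factor in $\epsilon$ \emph{without knowing the growth and without exact
values}.

\section{Taylor decrements and the existence of approximate minimizers}

Let $f:\R^n\to\R$ be $q$ times continuously differentiable. Norms are
Euclidean for vectors and induced for tensors. As in \cite{CGT20}, the Taylor
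decrement and the optimality measure of order $j$ are
\[
\Delta T_{f,j}(x,d)=-\sum_{i=1}^j\frac1{i!}\nabla^if(x)[d]^i,
\qquad
\phi_{f,j}^\delta(x)=\max_{\|d\|\le\delta}\Delta T_{f,j}(x,d).
\]
Given $\epsilon\in(0,1]$, the point $x$ is a \emph{strong
$\epsilon$-approximate minimizer of order $q$} if there are radii
$\delta_j\in(0,1]$ such that
\begin{equation}\label{strong}
\phi_{f,j}^{\delta_j}(x)\le\epsilon\,\frac{\delta_j^j}{j!}
\qquad\mbox{for } j\in\{1,\dots,q\}.
\end{equation}
We abbreviate this to \emph{$\epsilon$-minimizer}. For $j=1$, the condition
says that $\|\nabla f(x)\|\le\epsilon$. For $j\in\{2,3\}$, averaging the
decrements at $d$ and $-d$ gives
\begin{equation}\label{even}
\phi_{f,j}^\delta(x)\ge-\tfrac12\lambda_{\min}[\nabla^2f(x)]\,\delta^2.
\end{equation}

\subsection{A polynomial without approximate minimizers}

The classical polynomial $v^2+(uv-1)^2$ does not attain its infimum, which is
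approached along a curved valley. We make the walls of this valley steeper.
The cubic model then predicts a spurious decrease unless the radius is very
small, and for very small radii the slope of the valley is too large.

\begin{theorem}\label{poly}
Let $f(u,v)=v^2+(1+u^6)(uv-1)^2$. There is an $\epsilon_*>0$ such that $f$ has
no $\epsilon$-minimizer of any order $q\ge3$ for $\epsilon\le\epsilon_*$.
\end{theorem}

\begin{proof}
With $w=1+u^6$, we have $f=A(u)(v-B(u))^2+C(u)$, where
\[
A=1+u^2w,\qquad B=\frac{uw}{A},\qquad C=\frac wA=\frac1{u^2+1/w}.
\]
The derivative of $u^2+1/w$ is $2u(1-3u^4/w^2)$, and $w^2>1+2u^6\ge3u^4$ for
$u\ne0$. Hence the origin is the only critical point of $f$. The Hessian there
is that of $v^2-2uv$, and is indefinite.

Suppose that there is a sequence of points $x=(u,v)$ satisfying \eqref{strong}
for $j=1$ and $j=3$, with tolerances tending to zero. Put $e=v-B(u)$, so that
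$|2A(u)e|=|\partial_vf(x)|\le1$. If $u$ is bounded along a subsequence, this
subsequence converges to the origin, and \eqref{even} contradicts
\eqref{strong}. Since $f$ is even, we may thus assume that $u\to+\infty$. The
functions $A\sim u^8$, $B\sim u^{-1}$ and $C\sim u^{-2}$ are rational, so these
equivalences may be differentiated four times. In particular
$e=\calO(u^{-8})$.

Let $\delta\in(0,1]$, $t=\delta/2$ and $d=(t,B(u+t)-B(u))$. Then
$\|d\|\le\delta$ for large $u$. For $\tau\in[0,1]$ we have
\[
\psi(\tau):=f(x+\tau d)=a(\tau)\big(e+E(\tau)\big)^2+C(u+\tau t),
\]
where $a(\tau)=A(u+\tau t)$ and $E(\tau)=B(u)+\tau d_2-B(u+\tau t)$. All the
following estimates are uniform in $t$ and $\tau$. As $E(0)=E(1)=0$, the
mean-value theorem applied to $e^2A+C$ gives
$\psi(0)-\psi(1)=(2+o(1))u^{-3}t$. Moreover,
\[
E''=-(2+o(1))u^{-3}t^2,\qquad E,\,E'=\calO(u^{-3}t^2),\qquad
E^{(i)}=\calO(u^{-1-i}t^i)\quad(i=3,4),
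\]
and $a^{(i)}=\calO(u^{8-i}t^i)$. By Leibniz's rule,
$(aE^2)^{(4)}=6a(E'')^2+\calO(ut^4)$, while the fourth derivatives of $2eaE$,
$e^2a$ and $C(u+\tau t)$ are $\calO(t^4)$. Thus
$\psi^{(4)}=(24+o(1))u^2t^4$. Taylor's theorem now gives, for some
$\tau\in(0,1)$ and for large $u$,
\[
\Delta T_{f,3}(x,d)=\psi(0)-\psi(1)+\frac{\psi^{(4)}(\tau)}{24}
\ge\tfrac13u^{-3}t+\tfrac23u^2t^4\ge u^{1/3}t^3,
\]
the last step being the weighted arithmetic-geometric mean inequality.
Therefore $\phi_{f,3}^\delta(x)\ge u^{1/3}\delta^3/8$ for all $\delta\in(0,1]$,
a contradiction.
\end{proof}

Note that $f/\epsilon_*$ has no $\epsilon$-minimizer of order three for any
$\epsilon\in(0,1]$.

\subsection{Measuring the growth of the Lipschitz constants}

Some control of the derivatives at infinity is therefore needed. We place the
starting point at $x_0=0$, fix a nondecreasing function
$L:[0,\infty)\to[1,\infty)$ and a number $G\ge1$, and denote by $\calF_n(L,G)$
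the class of functions on $\R^n$ satisfying the following assumptions.
\begin{description}
\item[AS.1] $f$ is $q$ times continuously differentiable and, for
$j\in\{1,\dots,q\}$ and $r\ge0$,
\[
\|\nabla^jf(x)-\nabla^jf(y)\|\le L(r)\|x-y\|
\quad\mbox{whenever } \|x\|,\|y\|\le r.
\]
\item[AS.2] $f(x)\ge f(0)-G$ for all $x\in\R^n$.
\end{description}
The setting of \cite{CGT20} corresponds to a constant $L$. Our bounds are
expressed in terms of
\begin{equation}\label{ILambda}
I(r)=\int_0^r\frac{ds}{L(s)^{q-1}}
\qquad\mbox{and}\qquad
\Lambda(t)=\sup\{L(r)\mid I(r)\le t\}.
\end{equation}
The function $\Lambda$ is nondecreasing, and $\Lambda(t)$ is finite exactly
when $t<I(\infty)$.

These definitions have a simple interpretation. At distance $r$ from the
origin, Taylor models can be trusted for radii of order $\epsilon/L(r)$. For
such radii, \eqref{strong} detects slopes of order $\epsilon^q/L(r)^{q-1}$.
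Descending such a slope out to distance $R$ decreases $f$ by about
$\epsilon^qI(R)$. So $\Lambda(G\epsilon^{-q})$ should be the largest Lipschitz
constant that a method can be forced to meet. Divergent integrals play a
similar confining role in weighted forms of Ekeland's principle \cite{Zhon97}
and of the Omori--Yau principle \cite{PRS05}.

\section{The \TR\ algorithm and its complexity under growth}

We recall the algorithm of \cite{CGT20}, with equal tolerances and with its
parameters $\vartheta$ and $\Delta_{\max}$ set to one. The optimality radius
then coincides with the trust-region radius. Overbars denote inexact
quantities. The {\sf VERIFY} procedure of \cite{CGT20} appears as Step~1.3.
Following \cite{BGMT21}, we include the factor $\varsigma$ in the test of
Step~1.4, so that termination guarantees \eqref{strong} also when
$\varsigma<1$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
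{\bf Algorithm 3.1: \TR\ with radii at most one}
\begin{description}
\item[Step 0.] Choose $\Delta_0,\varsigma\in(0,1]$, $0<\eta_1\le\eta_2<1$,
$0<\gamma_1<\gamma_2<1<\gamma_3$, $\gamma_\zeta\in(0,1)$,
$0<\omega<\min[\frac12\eta_1,\frac14(1-\eta_2)]$ and accuracies
$\zeta_1,\dots,\zeta_q\in(0,\kappa_\zeta]$. Set $k=0$.
\item[Step 1.] For $j=1,\dots,q$, put $\tau_j=\epsilon\Delta_k^j/j!$ and
proceed as follows.
\begin{description}
\item[1.1] Unless they are available, evaluate $\nabla^if(x_k)$ with error at
most $\zeta_i$, for $i\le j$.
\item[1.2] Find $d$ with $\|d\|\le\Delta_k$ and
$D:=\overline{\Delta T}_{f,j}(x_k,d)\ge
\varsigma\,\overline\phi{}_{f,j}^{\Delta_k}(x_k)$.
\item[1.3] If $\sum_{i\le j}\zeta_i\Delta_k^i/i!>
\omega\max[D,\frac12\varsigma\tau_j]$, multiply $\zeta_1,\dots,\zeta_j$ by
$\gamma_\zeta$ and return to 1.1.
\item[1.4] If $D>\varsigma\tau_j/(1+\omega)$, set $s_k=d$, $D_k=D$ and go to
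Step~2.
\end{description}
If the loop is completed, return $x_k$.
\item[Step 2.] Obtain $\overline f(x_k)$ and $\overline f(x_k+s_k)$ with errors
at most $\omega D_k$, and set
$\rho_k=[\overline f(x_k)-\overline f(x_k+s_k)]/D_k$. If $\rho_k\ge\eta_1$,
the iteration is successful and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
\item[Step 3.] Choose $\Delta_{k+1}$ in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$
if $\rho_k<\eta_1$, in $[\gamma_2\Delta_k,\Delta_k]$ if
$\rho_k\in[\eta_1,\eta_2)$, and in $[\Delta_k,\min(1,\gamma_3\Delta_k)]$
otherwise. Increase $k$ by one and go to Step~1.
\end{description}}}
\end{center}

The next proof follows \cite{CGT20}, except for the estimate \eqref{confine},
which limits how far the iterates can travel.

\begin{theorem}\label{upper}
Let $q\ge1$. There is a constant $\kup$, depending only on $q$ and on the
constants in Step~0, with the following property. If $f\in\calF_n(L,G)$ and
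$\Lambda(\kup G\epsilon^{-q})<\infty$, then Algorithm~3.1 returns an
$\epsilon$-minimizer $x$ with $I(\|x\|)\le\kup G\epsilon^{-q}$ after at most
\begin{equation}\label{upperbound}
\kup\,\frac{G}{\epsilon^{q+1}}\,
\Lambda\!\left(\frac{\kup G}{\epsilon^{q}}\right)^{q}
\end{equation}
inexact evaluations of $f$ and its derivatives.
\end{theorem}

\begin{proof}
The sum in Step~1.3 bounds the error of the Taylor decrement on the ball of
radius $\Delta_k$. At termination, $D$ and $\frac12\varsigma\tau_j$ are both at
most $\varsigma\tau_j/(1+\omega)$ for every $j$. Hence
$\phi_{f,j}^{\Delta_k}(x_k)\le D/\varsigma+\omega\tau_j/(1+\omega)\le\tau_j$,
which is \eqref{strong}.

If instead Step~2 is reached with index $j$, then
$D_k>\frac12\varsigma\tau_j$ and the error of the decrement is at most
$\omega D_k$. Put $R_k=1+\max_{i\le k}\|x_i\|$. Taylor's theorem and AS.1 give
\[
\rho_k\ge1-3\omega-\frac{L(R_k)\Delta_k^{j+1}}{(j+1)!\,D_k}
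\ge1-3\omega-\frac{L(R_k)\Delta_k}{\varsigma\epsilon}.
\]
So the radius does not decrease when
$\Delta_k\le(1-\eta_2)\varsigma\epsilon/(4L(R_k))$. Since $L(R_k)$ is
nondecreasing in $k$, induction yields
\begin{equation}\label{radius}
\Delta_k\ge\frac{\kappa_1\epsilon}{L(R_k)},\qquad
\kappa_1=\min\big[\Delta_0,\tfrac14\gamma_1(1-\eta_2)\varsigma\big].
\end{equation}
At a successful iteration,
\begin{equation}\label{decrease}
f(x_k)-f(x_{k+1})\ge(\eta_1-2\omega)D_k\ge\kappa_2\epsilon\Delta_k^q,
\qquad\kappa_2=\frac{(\eta_1-2\omega)\varsigma}{2\,q!}.
\end{equation}
Because $R_{k+1}-R_k\le\Delta_k$, it follows that
\begin{equation}\label{confine}
f(x_k)-f(x_{k+1})
\ge\kappa_2\kappa_1^{q-1}\epsilon^q\,\frac{R_{k+1}-R_k}{L(R_k)^{q-1}}
\ge\kappa_2\kappa_1^{q-1}\epsilon^q\,\big[I(R_{k+1})-I(R_k)\big].
\end{equation}
This holds trivially at unsuccessful iterations. Summing, and using AS.2 and
$I(R_0)\le1\le G\epsilon^{-q}$, we find that $I(R_k)\le\kappa_3G\epsilon^{-q}$
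for all $k$, where $\kappa_3=1+\kappa_2^{-1}\kappa_1^{1-q}$.

Now let $\overline L$ be any finite upper bound on all the $L(R_k)$. By
\eqref{radius} and \eqref{decrease}, there are
$\calO(G\overline L^q\epsilon^{-(q+1)})$ successful iterations. After $s$
successful and $u$ unsuccessful iterations we have
$\kappa_1\epsilon/\overline L\le\gamma_3^s\gamma_2^u$, so that
$u=\calO(1+s+\log(\overline L/\epsilon))$. After $m$ tightenings of the
accuracies at index $j$, the sum in Step~1.3 for that index is at most
$2\kappa_\zeta\gamma_\zeta^m$. By \eqref{radius}, the whole run thus contains
$\calO(1+\log(\overline L/\epsilon))$ tightenings. Each iteration and each
tightening costs at most $q+2$ evaluations, and the total is
\begin{equation}\label{count}
\calO\big(G\,\overline L^q\epsilon^{-(q+1)}\big).
\end{equation}
It remains to take $\overline L=\Lambda(\kappa_3G\epsilon^{-q})$ and
$\kup\ge\kappa_3$ large enough.
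\end{proof}

\section{Lower bounds for arbitrary algorithms}

We assume throughout this section that $q\ge3$. The letter $\kappa$ denotes
positive constants that depend only on $q$ and may change from line to line.
We fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on
$[1,\infty)$ and $S'>0$ on $(0,1)$.

An \emph{algorithm} is now any rule that generates a sequence of points, each
being a measurable function of a random seed and of the exact values of $f$
and of all its derivatives at the preceding points. Its answer is its last
point, which need not be evaluated. It may know $L$, $G$ and $\epsilon$.
Methods with dynamic accuracy are included, as exact values satisfy every
accuracy request. Let $\calC_n(\epsilon)$ be the least number of evaluations
with which some algorithm returns an $\epsilon$-minimizer with probability at
least $\frac12$ for every $f\in\calF_n(L,G)$, this number being infinite if
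there is no such algorithm. The dimension-free complexity is
$\calC(\epsilon)=\sup_n\calC_n(\epsilon)$.

\subsection{Enforcing a large decrement at every radius}

The difficulty is that the radii in \eqref{strong} are free, so that a lower
bound must exclude all of them at once. Our first lemma treats small and large
radii separately.

\begin{lemma}\label{local}
Let $\sigma,\lambda>0$ and $M\ge1$. Given a smooth function $g$ and a point
$x$, define the scaled derivatives
\begin{equation}\label{scaled}
g_i=\sigma^{-1}\lambda^{q-i}\,\nabla^ig(x),
\end{equation}
and suppose that $\|g_i\|\le M$ for $2\le i\le q$.

\noindent{\rm(i)} If $\|g_1\|\ge1$ or $\lambda_{\min}[g_2]\le-1$, then, for any
$K\ge1$,
\[
\phi_{g,q}^\delta(x)\ge\frac{\sigma\delta^q}{64M^2K^q}
\qquad\mbox{for } 0<\delta\le K/\lambda.
\]
{\rm(ii)} If $\|g_1\|\le M$ and $g_q[u]^q\le-\frac18$ for some unit vector
$u$, then
\[
\phi_{g,q}^\delta(x)\ge\frac{\sigma\delta^q}{16\,q!}
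\qquad\mbox{for }\delta\ge32M\,q!/\lambda.
\]
\end{lemma}

\begin{proof}
For a unit vector $u$ we have
$\Delta T_{g,q}(x,su/\lambda)=\sigma\lambda^{-q}p(s)$, where
$p(s)=-\sum_{i=1}^qg_i[u]^is^i/i!$. In case (i), choose $u$ such that either
$g_1[u]\le-1$, or $g_1[u]\le0$ and $g_2[u]^2\le-1$. For $0\le s\le1/(4M)$, we
then have $p(s)\ge s-Ms^2$ or $p(s)\ge\frac12s^2-Ms^3$, and hence
$p(s)\ge\frac14s^2$. Take $s=\lambda\delta/(4MK)$ and use
$(\lambda\delta/K)^2\ge(\lambda\delta/K)^q$. In case (ii), take
$s=\lambda\delta$ and use $p(s)\ge s^q/(8\,q!)-2Ms^{q-1}$, which holds for
$s\ge1$.
\end{proof}

To apply (ii) everywhere, we need a bounded function whose $q$-th derivative
has a uniformly negative direction at every point. For $q=2$ this is forbidden
by the maximum principle. It turns out to be possible for every higher order,
even or odd. The construction superposes three plane waves whose frequencies
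sum to zero, a device borrowed from \v{S}ver\'ak's counterexample in the
calculus of variations \cite{Sver92}.

\begin{lemma}\label{waves}
There is a $C^\infty$ function $H$ on $\R^2$, bounded together with each of
its derivatives, such that
$\min_{\|u\|=1}\nabla^qH(Y)[u]^q\le-\frac14$ for every $Y\in\R^2$.
\end{lemma}

\begin{proof}
Choose a smooth $1$-periodic function $\chi$ with mean zero and values in
$[-1,3]$, equal to $-1$ at all points whose distance to $\mathbb Z$ is at
least $\frac16$. This is possible because an interval of length $\frac13$
supports a smooth bump of integral one and height at most four. Taking
primitives of mean zero $q$ times gives a periodic $\psi$ with
$\psi^{(q)}=\chi$. Let $a_1,a_2,a_3$ be unit vectors with zero sum, so that
$a_i^Ta_m=-\frac12$ for $i\ne m$, and define
\[
H(Y)=\sum_{i=1}^3\psi(t_i),\qquad t_i=a_i^TY+\tfrac16.
\]
Since $t_1+t_2+t_3=\frac12$, some $t_m$ is at distance at least $\frac16$ from
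$\mathbb Z$. For this $m$,
\[
\nabla^qH(Y)[a_m]^q=-1+\big(-\tfrac12\big)^q\sum_{i\ne m}\chi(t_i)
\le-1+\frac6{2^q}\le-\frac14.\qedhere
\]
\end{proof}

\subsection{Pushing the approximate minimizers away}

We wish to let the frequency of $H$ increase in proportion to $L(\|y\|)$. As
$L$ may be very irregular, we first replace it by a slowly varying minorant,
without increasing the integral in \eqref{ILambda} by much.

\begin{lemma}\label{regular}
Let $R\in(0,\infty]$ with $I(R)<\infty$. There exist
$R'\in[\max(1,R),\infty]$ and a nondecreasing $C^\infty$ function $\ell\le L$,
equal to one on $[0,1]$, such that
\begin{equation}\label{ell}
|\ell^{(i)}(r)|\le\frac{\kappa\,\ell(r)}{(1+r)^{i}}\quad(1\le i\le q+1)
\qquad\mbox{and}\qquad
\int_0^{R'}\ell(r)^{1-q}\,dr\le3+8I(R).
\end{equation}
If $R$ is finite, then so is $R'$, and $\ell=L(R)$ on $[R',\infty)$.
\end{lemma}

\begin{proof}
Let $m_0=1$ and $m_{k+1}=\min[2m_k,L(\min(2^k,R))]$. Then
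$m_k\le m_{k+1}\le2m_k$. Define
\[
\ell(r)=m_k+(m_{k+1}-m_k)\,S(2^{-k}r-1)\qquad\mbox{for } r\in[2^k,2^{k+1}],\
k\ge0.
\]
On this interval $\ell(r)\le L(2^k)\le L(r)$, and the bounds on the
derivatives follow from $m_{k+1}-m_k\le m_k$. If $R$ is finite, let $k_*$ be
the first index such that $2^{k_*}\ge R$ and $m_{k_*}=L(R)$. Otherwise let
$k_*=\infty$. Set $R'=2^{k_*}$. Only the integral remains to be estimated.

Put $v_k=2^km_k^{1-q}$ and suppose that $k+1<k_*$. If $m_{k+1}=2m_k$, then
$v_{k+1}=2^{2-q}v_k\le\frac12v_k$. If not, then $2^k<R$ by the definition of
$k_*$, and
\[
v_{k+1}=2^{k+1}L(2^k)^{1-q}\le4\,[I(2^k)-I(2^{k-1})].
\]
Every partial sum $\Sigma$ of $\sum_{k<k_*}v_k$ therefore satisfies
$\Sigma\le1+\frac12\Sigma+4I(R)$. The integral in \eqref{ell} is at most
$1+\sum_{k<k_*}v_k$, and the result follows.
\end{proof}

The next lemma is the main construction. It adds to the modulated waves a
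gentle outward slope, which removes their local minimizers while barely
changing their $q$-th derivative.

\begin{lemma}\label{plane}
There are constants $\sigma_0,c_1\in(0,1]$ and $M_1,K\ge1$, depending only on
$q$, with the following property. For $R\in(0,\infty]$ with $I(R)<\infty$ and
for $\sigma\in(0,\sigma_0]$, there is a $C^\infty$ function $h$ on $\R^2$ such
that
\begin{equation}\label{hbounds}
|h|\le M_1\sigma^q(1+I(R)),\quad
\|\nabla^ih\|\le M_1\ \ (2\le i\le q),\quad
\|\nabla^{q+1}h(y)\|\le M_1L(\|y\|),
\end{equation}
and such that
\begin{equation}\label{hphi}
\phi_{h,q}^\delta(y)\ge c_1\sigma\delta^q
\end{equation}
for all $\|y\|\le R$ and all $\delta>0$. If $R$ is finite, \eqref{hphi} also
holds for all $y\in\R^2$ when $\delta\ge K\sigma/L(R)$.
\end{lemma}

\begin{proof}
Take $\ell$ and $R'$ from Lemma~\ref{regular}, and put
$\lambda(y)=\ell(\|y\|)/\sigma\ge1/\sigma$. Let $b\ge1$ be a constant to be
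chosen, and assume that $b\sigma\le1$. We set $h=W+V$, where
\[
W(y)=\sigma\lambda(y)^{-q}H\big(\lambda(y)y\big),\qquad
V(y)=-b^{3/2}\sigma^q\int_0^{\|y\|}
\frac{\ell(r)^{1-q}\,\xi(r)\,r}{\sqrt{r^2+b^2\sigma^2}}\,dr,
\]
and $\xi(r)=1-S(r/R'-1)$. Thus $\xi=1$ for $r\le R'$ and $\xi=0$ for
$r\ge2R'$. We write $W_i$, $V_i$ and $h_i$ for the scaled derivatives
\eqref{scaled} at $y$, taken with $\lambda=\lambda(y)$, for $1\le i\le q+1$.

Consider $W$ first. Since $\lambda$ is constant on the unit disc, \eqref{ell}
implies that
\begin{equation}\label{slow}
\|\nabla^i(\lambda^\beta)(y)\|\le\kappa\,\lambda(y)^\beta(1+\|y\|)^{-i}
\qquad\mbox{for }\beta\in\{1,1-q,-q\}.
\end{equation}
Hence the derivatives of orders $1$ to $q+1$ of the map $Y(y)=\lambda(y)y$ have
norm at most $\kappa\lambda$. Its Jacobian is $\lambda J$, where $J$ is
symmetric with eigenvalues $1$ and $1+r\ell'(r)/\ell(r)\in[1,\kappa]$,
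$r=\|y\|$. Expand $\nabla^iW$ by the product and chain rules. One term is
$\sigma\lambda^{-q}\nabla^iH(Y)[\lambda J\,\cdot\,]^i$. Every other term
contains at most $i-1$ factors that are derivatives of $Y$, and so has norm at
most $\kappa\sigma\lambda^{i-1-q}$. Therefore
\[
\big\|W_i-\nabla^iH(Y)[J\,\cdot\,]^i\big\|\le\kappa/\lambda\le\kappa\sigma.
\]
Choose the unit vector $u$ so that $Ju$ points in the direction supplied by
Lemma~\ref{waves}. As $\|Ju\|\ge1$, there is a constant $M_0$, depending only
on $q$, such that
\begin{equation}\label{Wi}
\|W_i\|\le M_0\qquad\mbox{and}\qquad W_q[u]^q\le-\tfrac14+M_0\sigma.
\end{equation}

Consider now $V$, and let $N(y)=(\|y\|^2+b^2\sigma^2)^{1/2}$. On the unit disc
$V=-b^{3/2}\sigma^q(N-b\sigma)$, so $V$ is smooth. Everywhere,
\[
\nabla V=-b^{3/2}\sigma\,\lambda^{1-q}\,\xi(\|y\|)\,\nabla N.
\]
We have $\|\nabla^iN\|\le\kappa(b\sigma)^{1-i}$, and the derivatives of
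$\xi(\|y\|)$ are bounded by $\kappa$ because $R'\ge1$. Together with
\eqref{slow} and $b\sigma\le1$, this gives
\begin{equation}\label{Vi}
\|V_i\|\le\kappa\,b^{3/2}(b\sigma\lambda)^{1-i}\le\kappa\,b^{5/2-i},
\end{equation}
with $\kappa$ independent of $b$. In particular
$\|V_q\|\le\kappa b^{-1/2}$. If $b\sigma\le\|y\|\le R'$, then
$\|V_1\|\ge b^{3/2}/\sqrt2$. If $\|y\|\le b\sigma$, then the eigenvalues of
$\nabla^2N$ are at least $1/(3b\sigma)$, and those of
$V_2=-b^{3/2}\sigma\nabla^2N$ are at most $-\sqrt b/3$.

Fix $b$ so large that $\sqrt b/3\ge M_0+1$ and that \eqref{Vi} gives
$\|V_q\|\le\frac1{16}$. Then fix $\sigma_0$ such that $b\sigma_0\le1$ and
$M_0\sigma_0\le\frac1{16}$. By \eqref{Wi} and \eqref{Vi}, at every $y$ we have
$h_q[u]^q\le-\frac18$ and $\|h_i\|\le M$ for $1\le i\le q+1$, where $M\ge1$
depends only on $q$. Lemma~\ref{local}(ii) thus gives \eqref{hphi} for
$\delta\ge K/\lambda(y)$, with $K=32M\,q!$. When $\|y\|\le R'$, we also have
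$\|h_1\|\ge1$ or $\lambda_{\min}[h_2]\le-1$, and Lemma~\ref{local}(i) gives
\eqref{hphi} for the remaining radii. This proves both claims about
\eqref{hphi}, because $R\le R'$ and $\lambda(y)=L(R)/\sigma$ for $\|y\|\ge R'$.

Finally, $\|\nabla^ih\|\le M\sigma\lambda^{i-q}$, which is at most $M$ for
$i\le q$ and equals $M\ell(\|y\|)$ for $i=q+1$. Also
$|W|\le\kappa\sigma^{q+1}$ and, since $\ell$ is nondecreasing,
$|V|\le2b^{3/2}\sigma^q(3+8I(R))$. This yields \eqref{hbounds}.
\end{proof}

\subsection{Hiding the points of small gradient}

For finite $R$, the function $h$ forces the radius $\delta_q$ in
\eqref{strong} below $K\sigma/L(R)$. Such a radius requires a very small
gradient in any further variables, and we now make this expensive to obtain.
We use the following result of Carmon, Duchi, Hinder and Sidford
\cite[Section~5]{CDHS20}, in which $g$ is their function $\hat f_{T;U}$. (The
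bound on $g_0$ holds because it is a sum of $T$ terms, each of modulus at most
$e\sqrt{2\pi e}<12$.)

\begin{lemma}[\cite{CDHS20}]\label{chain}
For every integer $T\ge1$ there is a random $C^\infty$ function
$g(z)=g_0(z)+\frac1{10}\|z\|^2$, on a space whose dimension depends only on
$T$, such that $|g_0|\le12T$ and $\|\nabla^ig\|\le\kappa$ for $2\le i\le q+1$.
For any algorithm applied to $g$, with probability at least $\frac34$,
$\|\nabla g\|>\frac12$ at each of its first $T$ points.
\end{lemma}

This function must be modified, since AS.1 allows large derivatives only far
from the origin. We also give a weaker substitute in two variables. It is a
smooth version of the hidden-path constructions of
\cite{Vava93,BubeMiku20}.

\begin{lemma}\label{hide}
There is a constant $M_2\ge1$, depending only on $q$, with the following
property. Let $X\ge1$, and let either
\begin{center}
{\rm(a)} $T=\lceil X\rceil$ and $m$ be a suitable function of $X$,\quad or\quad
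{\rm(b)} $T=\lceil X^{1/4}\rceil$ and $m=2$.
\end{center}
Then there is a random $C^\infty$ function $F$ on $\R^m$ such that
\begin{equation}\label{Fbounds}
\begin{gathered}
F(0)-\inf F\le M_2X,\qquad \|\nabla^iF\|\le M_2\quad(2\le i\le q+1),\\
\|\nabla^{q+1}F\|\le M_2/X\quad\mbox{on the ball of radius $X$ about the origin}.
\end{gathered}
\end{equation}
For any algorithm applied to $F$, with probability at least $\frac34$,
$\|\nabla F\|\ge1$ at each of its first $T$ points.
\end{lemma}

\begin{proof}
Let $P(s)=\int_0^sS$, so that $P=0$ on $(-\infty,0]$ and
$P(s)\ge\max(0,s-1)$.

(a) With $g$ as in Lemma~\ref{chain} and one more variable $s$, define
\[
\tfrac12F(s,z)=-s+P(s-2T)+S(s/T-1)\big(g_0(z)-12T\big)+\tfrac1{10}\|z\|^2.
\]
Then $F(0)=0$ and $F\ge-2(26T+1)$. Since $|g_0|\le12T$ and
$\|\nabla^2g_0\|\le\kappa$, a Taylor expansion with a unit step shows that
$\|\nabla g_0\|\le\kappa T$. Each differentiation of $S(s/T-1)$ produces a
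factor $1/T$, and so the derivatives of $F$ of orders $2$ to $q+1$ are bounded
by $\kappa$. For $s\le T$ the function $F$ is quadratic. This proves
\eqref{Fbounds}. If $s\le2T$ then $\partial_sF\le-2$, and if $s\ge2T$ then
$\nabla_zF=2\nabla g(z)$. An evaluation of $F$ and its derivatives at $(s,z)$
can be simulated by one of $g$ at $z$, so Lemma~\ref{chain} gives the last
claim.

(b) Put $w=16T$ and $E=(T+1)w$. For integers $k$, let $\theta_k=0$ if $k\le1$,
and let $\theta_2,\theta_3,\dots$ be independent and uniform on $[0,w]$.
Define a path by
\[
\gamma(s)=\theta_k+(\theta_{k+1}-\theta_k)S(s/w-k)
\qquad\mbox{for } s\in[kw,(k+1)w].
\]
Its derivatives of orders $1$ to $q+1$ are bounded by $\kappa$. Let
$\beta(z)=1-S(2|z|-1)$. Choose an absolute constant $\nu\in(0,1]$ such that
$\nu|\gamma'|\le\frac14$ always, and $|\beta'|\ge\nu$ wherever
$\beta\in[\frac14,\frac34]$. With $D(s)=P(s)-P(s-E)\in[0,E]$, set
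\[
\Phi_0(s,z)=-s+2P(s)+\nu\sqrt{1+z^2},\qquad
\Phi(s,z)=\Phi_0(s,z)-2D(s)\,\beta(z-\gamma(s)).
\]
Then $\Phi(0)\le1$, $\Phi\ge-s+2P(s-E)\ge-E-2$, and
$\|\nabla^i\Phi\|\le\kappa E$ for $2\le i\le q+1$.

We claim that $\|\nabla\Phi\|$ is at least an absolute constant $c>0$ outside
the set
\[
Z=\{(s,z)\mid s>E,\ |z-\gamma(s)|\le1\}.
\]
If $s\le2$, then $\gamma=0$ and $D=P$. Hence $\partial_s\Phi=-1$ for
$|z|\le\frac12$, while $|\partial_z\Phi|\ge\nu/\sqrt5$ for $|z|\ge\frac12$
because $z\beta'(z)\le0$. If $s\ge2$ and $(s,z)\notin Z$, write $\beta$ for
$\beta(z-\gamma(s))$. The derivative of $\Phi$ along $(1,\gamma'(s))$ differs
from $1-2\beta$ by at most $\frac14$. Its modulus is thus at least $\frac14$
unless $\beta\in[\frac14,\frac34]$. In that case $D(s)\ge1$ gives
$|\partial_z\Phi|\ge2\nu-\nu=\nu$. The claim follows.

Now run an algorithm against a modified oracle, which answers the $t$-th query
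$(s_t,z_t)$ using $\Phi$ if $s_t\le(t+1)w$ and using $\Phi_0$ otherwise. This
answer involves only the $\theta_k$ with $k\le t+1$. So $(s_t,z_t)$ is
independent of the $\theta_k$ with $k\ge t+1$. If $s_t>(t+1)w$, then
$\gamma(s_t)$ is a convex combination of two of the latter, and its
conditional density is at most $2/w$. The probability that $s_t>(t+1)w$ and
$|z_t-\gamma(s_t)|\le1$ for some $t\le T$ is therefore at most
$4T/w=\frac14$. Outside this event, the modified oracle agrees with the true
one and none of the first $T$ points lies in $Z$.

Finally, take $F=c^{-1}E\,\Phi(\cdot/E)$. Then $F(0)-\inf F\le\kappa E^2$ and
$\|\nabla^iF\|\le\kappa E^{2-i}$ for $2\le i\le q+1$. Since
$X\le E^2\le\kappa X$ and $q\ge3$, we obtain \eqref{Fbounds}.
\end{proof}

\subsection{Evaluation complexity for arbitrary algorithms}

We can now combine the two constructions.

\begin{theorem}\label{lower}
Let $q\ge3$. There are constants $\klow,\epsilon_0>0$, depending only on $q$,
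such that the following holds for every nondecreasing $L\ge1$, every $G\ge1$
and every $\epsilon\in(0,\epsilon_0]$.

\noindent{\rm(i)} For each $n\ge2$, there is a $C^\infty$ function in
$\calF_n(L,G)$ that has no $\epsilon$-minimizer $x$ with
$I(\|x\|)\le\klow G\epsilon^{-q}$. In particular it has none at all if
$I(\infty)\le\klow G\epsilon^{-q}$.

\noindent{\rm(ii)} If
\begin{equation}\label{lowerbound}
X=\klow\,\frac{G}{\epsilon^{q+1}}\,
\Lambda\!\left(\frac{\klow G}{\epsilon^{q}}\right)^{q},
\end{equation}
then $\calC(\epsilon)\ge X$, and $\calC_n(\epsilon)\ge X^{1/4}$ for every
$n\ge4$.
\end{theorem}

\begin{proof}
With the constants of Lemmas~\ref{plane} and \ref{hide}, let
\[
a=\frac1{4M_1+M_2},\quad c=\min\Big[c_1,\frac1{64M_2^2K^q}\Big],\quad
\klow=(ac)^{q+1},\quad\epsilon_0=ac\,\sigma_0,\quad\sigma=\frac{\epsilon}{ac}.
\]
Let $R=\sup\{r\mid I(r)\le\klow G\epsilon^{-q}\}$. Then
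$I(R)\le G\sigma^{-q}$, so the function $h$ of Lemma~\ref{plane} satisfies
$|h|\le2M_1G$. By \eqref{hbounds}, $ah\in\calF_2(L,G)$. By \eqref{hphi},
$\phi_{ah,q}^\delta(y)\ge\epsilon\delta^q>\epsilon\delta^q/q!$ for
$\|y\|\le R$ and all $\delta>0$. This proves (i) for $n=2$. Here and below,
larger dimensions are obtained by adding variables on which the function does
not depend.

If $R=\infty$, (ii) follows from (i). Otherwise put $\lambda_*=L(R)/\sigma$,
so that $X=G\lambda_*^q/\sigma$. Since $R\le I(R)L(R)^{q-1}$, we have
\begin{equation}\label{room}
\lambda_*R\le X\qquad\mbox{and}\qquad1\le L(R)\le X.
\end{equation}
Take $F$ from either case of Lemma~\ref{hide}, and define
\[
f(y,z)=a\,[h(y)+\widehat F(z)],\qquad
\widehat F(z)=\sigma\lambda_*^{-q}F(\lambda_*z).
\]
We check that $f\in\calF_{m+2}(L,G)$. By \eqref{Fbounds},
$\widehat F(0)-\inf\widehat F\le M_2G$, which gives AS.2. The derivatives of
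$\widehat F$ of orders $2$ to $q$ have norm at most $M_2$, and
$\nabla^{q+1}\widehat F(z)=L(R)\nabla^{q+1}F(\lambda_*z)$. If $\|z\|\le R$, the
norm of this tensor is at most $M_2$, by \eqref{Fbounds} and \eqref{room}. If
$\|z\|\ge R$, it is at most $M_2L(R)\le M_2L(\|z\|)$. With \eqref{hbounds},
this gives AS.1.

Now let $(y,z)$ be a point with $\|\nabla F(\lambda_*z)\|\ge1$. Restricting the
displacement to one block of variables shows that
\[
\phi_{f,q}^\delta(y,z)\ge
a\max\big[\phi_{h,q}^\delta(y),\,\phi_{\widehat F,q}^\delta(z)\big].
\]
For $\delta\ge K/\lambda_*$, the first term of the maximum is at least
$c\sigma\delta^q$ by Lemma~\ref{plane}. For $\delta\le K/\lambda_*$, the second
is at least $c\sigma\delta^q$ by Lemma~\ref{local}(i), the scaled derivatives
of $\widehat F$ being $\nabla^iF(\lambda_*z)$. Hence
$\phi_{f,q}^\delta(y,z)\ge\epsilon\delta^q$ for all $\delta>0$, and $(y,z)$ is
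not an $\epsilon$-minimizer.

As $h$ is not random, an algorithm applied to $f$ induces one applied to $F$.
If it makes at most $T-1$ evaluations, its answer is among its first $T$
points. By Lemma~\ref{hide}, it then fails with probability at least $\frac34$
over $F$ and the seed, and hence also for some fixed $F$. Therefore
$\calC_{m+2}(\epsilon)\ge T$. Cases (a) and (b) give the two bounds in (ii).
\end{proof}

The bounds \eqref{upperbound} and \eqref{lowerbound} have the same form, and
the second exceeds the first when its $\epsilon$ is multiplied by a small
constant independent of $L$ and $G$. In this sense Algorithm~3.1 is optimal for
all growth functions simultaneously. We record two consequences.

\begin{corollary}\label{test}
Let $q\ge3$, $n\ge2$ and $G\ge1$. The following statements are equivalent.

\noindent{\rm(i)} $\int_0^\infty L(r)^{1-q}\,dr=\infty$.

\noindent{\rm(ii)} Algorithm~3.1 terminates for every $f\in\calF_n(L,G)$ and
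every $\epsilon\in(0,1]$.

\noindent{\rm(iii)} Every $f\in\calF_n(L,G)$ has an $\epsilon$-minimizer for
every $\epsilon\in(0,1]$.
\end{corollary}

\begin{proof}
Under (i), $\Lambda$ is finite and Theorem~\ref{upper} gives (ii). Termination
implies \eqref{strong}, so (ii) implies (iii). If (i) fails,
Theorem~\ref{lower}(i) contradicts (iii) for small $\epsilon$.
\end{proof}

\begin{corollary}\label{power}
Fix $q\ge3$, $G\ge1$ and $L(r)=(1+r)^\alpha$ with $\alpha\ge0$. As
$\epsilon\to0$,
\[
\calC(\epsilon)=
\begin{cases}
\Theta\Big(\epsilon^{-\frac{q+1+\alpha}{1-(q-1)\alpha}}\Big)
 &\mbox{if }\alpha<1/(q-1),\\[1ex]
\exp\big(\Theta(\epsilon^{-q})\big)&\mbox{if }\alpha=1/(q-1),\\[1ex]
\infty&\mbox{if }\alpha>1/(q-1).
\end{cases}
\]
The first two orders are attained by Algorithm~3.1. The second line also holds
for $\calC_n(\epsilon)$ with any fixed $n\ge4$, and the third with any fixed
$n\ge2$.
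\end{corollary}

\begin{proof}
Let $\mu=1-(q-1)\alpha$. If $\mu>0$, then $\Lambda(t)=(1+\mu t)^{\alpha/\mu}$,
and the exponent of $1/\epsilon$ in \eqref{upperbound} and \eqref{lowerbound}
is $q+1+q^2\alpha/\mu=(q+1+\alpha)/\mu$. If $\mu=0$, then
$\Lambda(t)=e^{\alpha t}$. If $\mu<0$, then $I(\infty)$ is finite.
\end{proof}

\section{Discussion of the bounds}

The examples of Theorem~\ref{lower} use less freedom than our assumptions
allow. Their derivatives of orders $1$ to $q-1$ are globally Lipschitz with
constant one, and only the Lipschitz constant of the $q$-th derivative grows.
They violate \eqref{strong} for the single index $j=q$, and do so for every
positive radius. The lower bounds are therefore unaffected if the tolerances
of lower orders are changed, if radii larger than one are accepted, or if a
common radius is required. Note also that the dimension-free order
$\epsilon^{-(q+1)}$ of \cite{CGT20} is retained exactly when $L$ is bounded,
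because otherwise $\Lambda(t)$ tends to infinity with $t$.

The restriction to $q\ge3$ is essential. For $q=1$ we have $I(r)=r$, and
Theorem~\ref{upper} gives a finite bound for every $L$. For $q=2$, the usual
perturbation argument does the same. Apply Algorithm~3.1, with tolerance
$\epsilon/8$, to $f(x)+\frac\epsilon8\sqrt{1+\|x\|^2}$, which belongs to
$\calF_n(2L,G)$. Its values at the iterates do not increase, so that
$\|x_k\|\le1+8G/\epsilon$. By \eqref{count}, the run ends after
$\calO\big(G\epsilon^{-3}L(2+8G/\epsilon)^2\big)$ evaluations. At the final
point, $\|\nabla f\|\le\epsilon/4$ and, by \eqref{even},
$\lambda_{\min}[\nabla^2f]\ge-\epsilon/4$. These inequalities imply
\eqref{strong} for $f$ with unit radii. It is this return to unit radii that
Lemma~\ref{waves} rules out for higher orders.

Some questions remain. The lower bound that matches \eqref{upperbound} needs a
dimension that grows with $X$. In a fixed dimension $n\ge4$ we have obtained
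only its fourth root, which identifies the transition in
Corollary~\ref{power} but not the exponent below it. We have not determined
the constant in the exponential at $\alpha=1/(q-1)$, nor the threshold for
existence in one variable.

\section{Conclusions}

For orders $q\ge3$, the global Lipschitz assumption of \cite{CGT20} can be
relaxed to $\int_0^\infty L(r)^{1-q}dr=\infty$. In two or more variables, no
faster growth can be allowed, because strong approximate minimizers may then
cease to exist. They may fail to exist even for a polynomial. Throughout the
admissible range, the inexact trust-region algorithm with radii at most one
has the optimal dimension-free complexity up to a constant factor in
$\epsilon$. Exact values, derivatives of higher order, randomization and
knowledge of $L$ cannot improve it further.

\end{document}
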